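\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{note}{Note}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ch}{\mathcal C}
\newcommand{\law}{\stackrel{\mathcal L}{\rightarrow}}
\newcommand{\prf}[1]{\medskip\noindent{\bf Proof.} (#1)}
\newcommand{\stp}[1]{\smallskip\noindent{\it #1}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\title{Cube root asymptotics for monotone hazard and density estimators\\
for censored long range dependent data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the pointwise limit distribution, and the limit distribution of the
$L_1$ error, for the monotone hazard and density estimators obtained from the
Nelson-Aalen and Kaplan-Meier estimators. The lifetimes form a stationary
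sequence with any memory exponent $0<D<1$. There are two phase transitions.
Chernoff's pointwise law persists down to $D=2/3$. The normal law for the $L_1$
error is lost already at $D=5/6$, where the square of a Hermite variable takes
over. No rate of mixing is required of the censoring times.
\end{abstract}

\section{Introduction}
An increasing hazard or a decreasing density can be estimated from right censored
data by the slope of the greatest convex minorant of the Nelson-Aalen or the
Kaplan-Meier estimator. Without censoring the second construction is Grenander's
estimator. For independent data two classical theorems describe these estimators.
The error at a point is of order $n^{-1/3}$ and has Chernoff's limit distribution,
cf.\ Prakasa Rao \cite{PR} and Huang and Wellner \cite{HW}. The $L_1$ error is
asymptotically normal, with fluctuations of order $n^{-1/2}$ around a centring
$\mu_n$ of order $n^{-1/3}$, cf.\ Groeneboom \cite{G85}, Groeneboom et al.\
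\cite{GHL} and Durot \cite{Du}.

Anevski \cite{A17} studies the Nelson-Aalen and Kaplan-Meier processes for
dependent stationary data. He points to monotone hazard estimation, through the
localised Nelson-Aalen process, as an application. Under long memory, however, the
global limit is a fixed function times one random variable, cf.\ Dehling and Taqqu
\cite{DT}, and this does not determine what happens in windows of width $n^{-1/3}$.
In this paper we find how much memory each of the two classical theorems tolerates,
and what replaces it beyond that point. Suppose that the empirical distribution
function of the lifetimes has an error of the form $n^{-D/2}Z$, and let $\Ch$ have
Chernoff's distribution. Up to constants and slowly varying factors the result is
as follows.
\begin{center}
\begin{tabular}{c|c|c}
 & error at a point & $L_1$ error\\ \hline
$D>5/6$ & $n^{-1/3}\Ch$ & $\mu_n+n^{-1/2}N(0,1)$\\
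$2/3<D<5/6$ & $n^{-1/3}\Ch$ & $\mu_n+n^{1/3-D}Z^2$\\
$D<2/3$ & $n^{-D/2}Z$ & $n^{-D/2}|Z|$
\end{tabular}
\end{center}
We prove this for subordinated Gaussian sequences of every Hermite rank and for
linear processes. In the Gaussian case we also find the limits at both thresholds,
and the pointwise result needs no smoothness of the subordinating function.

The closest earlier work is that of Anevski and H\"ossjer \cite{AH}, see also
\cite{AF,A26}. For monotone density estimation from uncensored data they obtain
Chernoff's law under mixing. Their long memory results concern the case where the
localised empirical process is asymptotically a random straight line, and the
pointwise limit in the last row of the table is of the type found there. We know of
no earlier result that gives Chernoff's law under long memory for these estimators,
locates either threshold, or treats their $L_1$ error under long memory. Kernel
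density estimators are known to show a pointwise dichotomy, cf.\ Cs\"org\H{o} and
Mielniczuk \cite{CM} and Wu and Mielniczuk \cite{WM}. The effect of dependence on
their integrated squared error is studied by Claeskens and Hall \cite{CH}.

For the pointwise result we centre the counting process at its one step conditional
densities, as in \cite{WM}. The $L_1$ result requires a far more accurate
approximation, which must hold in all windows at once. We realise the observed
deaths as the points of a Poisson process under a random curve, by the soft local
times of Popov and Teixeira \cite{PT}. Related couplings of dependent and
independent samples are given in \cite{Ne,BGP}. We then pass to a Brownian motion,
as is done for independent data in \cite{GHL,Du}. The resulting change in the
estimator is bounded by counting the linear pieces of the Brownian minorant.

Section \ref{sec2} contains the general results, for the error at a point (Theorem
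\ref{t1}) and for the $L_1$ error (Theorem \ref{t2}). Section \ref{sec3} applies
them to weakly dependent data (Theorem \ref{t3}) and to long range dependent data
(Theorem \ref{t4}). The proofs are in the Appendix.

\section{Limit distributions for the estimators; general dependence structures}
\label{sec2}
We observe $t_i=\min(T_i,\tau_i)$ and $\delta_i=1\{T_i\le\tau_i\}$ for
$i=1,\dots,n$. The lifetimes $T_i$ have survival function $S=1-F$, density $f$,
hazard $\lambda$ and cumulative hazard $\Lambda$. Put $\bar G(t)=P(\tau_1\ge t)$ and
$y=S\bar G$, and fix $b$ with $y(b)>0$. The uncensored case $\tau_i\equiv\infty$ is
included. Let
\[
N(t)=\sum_{i=1}^n\delta_i1\{t_i\le t\},\qquad Y(t)=\sum_{i=1}^n1\{t_i\ge t\}.
\]
The Nelson-Aalen estimator is $\Lambda_n=\int dN/Y$ and the Kaplan-Meier estimator
is $S_n=\prod(1-d\Lambda_n)$. We treat two problems together.
\begin{itemize}
\item[(H)] $\lambda$ is nondecreasing on $(0,b)$. Put $\Psi=\Lambda$,
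$\Psi_n=\Lambda_n$ and $R=R_n=1$.
\item[(F)] $f$ is nonincreasing on $(0,b)$. Put $\Psi=S$, $\Psi_n=S_n$, $R=-S$ and
$R_n(t)=-S_n(t-)$.
\end{itemize}
In both problems $\psi=\Psi'=R\lambda$ is nondecreasing, and $d\Psi_n=Q_n\,dN$ with
$Q_n=R_n/Y$. The estimator $\hat\psi_n$ of $\psi$, that is of $\lambda$ or of $-f$,
is the left derivative of the greatest convex minorant of $\Psi_n$ on $[0,b]$.

\begin{ass}\label{a1}
(a) There is a stationary sequence $\{(\zeta_i,T_i)\}$, with $\zeta_i$ in a Polish
space, such that given $\zeta_1,\dots,\zeta_i,T_1,\dots,T_{i-1}$ the lifetime $T_i$
has density $t\mapsto p_t(\zeta_i)$.

(b) There are a positive sequence $a_k$, regularly varying with index $-D/2$ for
some $0<D<1$, and a Banach space $\mathbf B$ of functions containing the constants,
such that for $v\in\mathbf B$ and $k\ge1$
\[
Ev(\zeta_1)^2\le C\|v\|^2,\qquad
|\Cov(v(\zeta_1),v(\zeta_{1+k}))|\le Ca_k^2\|v\|^2 .
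\]
The map $t\mapsto p_t$ is Bochner integrable from $[0,b]$ to $\mathbf B$.

(c) The sequence $\{\tau_i\}$ is stationary and independent of $\{(\zeta_i,T_i)\}$,
and $P(\tau_1\in J,\tau_k\in J)\to P(\tau_1\in J)^2$ for every interval $J$.
\end{ass}
Part (a) holds for every stationary sequence with conditional densities given its
past, with $\zeta_i=(T_{i-1},T_{i-2},\dots)$. Part (b) is only an upper bound on the
memory.

Let $\mathcal G$ be the $\sigma$-algebra generated by $\zeta_1$ and all the
$\tau_i$. We say that $X_n\law X$ \emph{independently of $\mathcal G$} if the
convergence holds under $P(\cdot\,|\,A_n)$ whenever $A_n\in\mathcal G$ and
$\liminf P(A_n)>0$. Then $X_n$ converges jointly with any weakly convergent
$\mathcal G$-measurable sequence, and the two limits are independent.

The estimator turns out to follow the random function
\[
\psi_n(t)=Q_n(t)\sum_{i=1}^n1\{\tau_i\ge t\}\,p_t(\zeta_i).
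\]
To describe it, let $\pi_t=1-\int_0^tp_s\,ds$ and
\[
v_t=\frac{p_t-\lambda(t)\pi_t}{S(t)}\ \text{ in (H)},\qquad
v_t=f(t)-p_t\ \text{ in (F)},\qquad
\bar v_n(t)=\frac1n\sum_{i=1}^nv_t(\zeta_i).
\]
The censoring does not enter $\bar v_n$.

\begin{lem}\label{l1}
Under Assumption \ref{a1}, uniformly on $[0,b]$,
\[
\Psi_n-\Psi=O_P(a_n),\qquad S_n(t)=\frac1n\sum_{i=1}^n\pi_t(\zeta_i)+o_P(a_n).
\]
If $p_t\in\mathbf B$ and $Ep_t(\zeta_1)=f(t)$, then $\bar v_n(t)=O_P(a_n)$ and
$\psi_n(t)=\psi(t)+\bar v_n(t)+o_P(a_n)$.
\end{lem}

Call $t_0\in(0,b)$ \emph{regular} if $\psi'(t_0)$ exists and is positive,
$p_{t_0}\in\mathbf B$, and as $h\downarrow0$
\[
P(|\tau_1-t_0|\le h)=O(h),\qquad
\omega(h):=\frac1h\int_{t_0-h}^{t_0+h}\|p_t-p_{t_0}\|\,dt\to0 .
\]
By Lebesgue's differentiation theorem, almost every point with $\psi'>0$ is regular.
Let $W$ be a two-sided Brownian motion, let $\Ch$ be the minimiser of $W(x)+x^2$,
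and put
\[
\sigma^2=R^2\lambda/y,\qquad \kappa=(4\sigma^2\psi')^{1/3}.
\]

\begin{theorem}\label{t1}
Let Assumption \ref{a1} hold and let $t_0$ be regular.

(i) Suppose that $n^{1/3}a_n$ is bounded or that $\omega(h)=O(h)$. Then,
independently of $\mathcal G$,
\[
n^{2/3}\{\Psi_n(t_0+xn^{-1/3})-\Psi_n(t_0)-xn^{-1/3}\psi_n(t_0)\}
\law\sigma(t_0)W(x)+\tfrac12\psi'(t_0)x^2
\]
for the topology of uniform convergence on compact sets, and
\[
n^{1/3}\{\hat\psi_n(t_0)-\psi_n(t_0)\}\law\kappa(t_0)\,\Ch .
\]

(ii) If $n^{1/3}a_n\to\infty$, then $\hat\psi_n(t_0)=\psi_n(t_0)+o_P(a_n)$.
\end{theorem}
Thus with smooth conditional densities Chernoff's law holds for every $D$, around
the centre $\psi_n(t_0)$.

For the global result fix a compact interval $I\subset(0,b)$.
\begin{ass}\label{a2}
On a neighbourhood of $I$, the function $\psi$ is twice continuously differentiable
with $\psi'>0$, and $t\mapsto p_t\in\mathbf B$ is continuously differentiable.
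\end{ass}
Let $\kappa_n$ be $\kappa$ with $y$ replaced by the observed fraction at risk
$Y/n$, and put
\[
\mathcal E_n=\int_I|\hat\psi_n-\psi|,\qquad
\mu_n=n^{-1/3}E|\Ch|\int_I\kappa_n,\qquad m(z,k)=E|z+k\Ch| .
\]
Write the left slope at $x$ of the greatest convex minorant of $W(u)+u^2$ as
$2\{x+V(x)\}$. The process $V$ is stationary and $V(0)$ is distributed as $\Ch$.
Let $f_\Ch$ be the density of $\Ch$, and let
\[
\sigma_I^2=4\int_{-\infty}^\infty\Cov(|V(0)|,|V(x)|)\,dx\;\int_I\sigma^2(t)\,dt .
\]

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold.

(i) If $n^{1/3}a_n\to0$, then on a suitable probability space
\[
\mathcal E_n=\mu_n+n^{-1/2}\mathcal N_n
+n^{1/3}f_\Ch(0)\int_I\frac{\bar v_n(t)^2}{\kappa(t)}\,dt+o_P(n^{1/3}a_n^2),
\]
where $\mathcal N_n\law N(0,\sigma_I^2)$ independently of $\mathcal G$.

(ii) For every $D$,
\[
\mathcal E_n=\int_Im\big(\bar v_n(t),n^{-1/3}\kappa(t)\big)\,dt+o_P(n^{-1/3}+a_n).
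\]
\end{theorem}
The memory enters (i) quadratically because $\Ch$ is symmetric. Comparing
$n^{1/3}a_n^2$ with $n^{-1/2}$ gives the threshold $5/6$.

\section{Applications to weakly and long range dependent data}\label{sec3}
We first record when the theory for independent data remains valid.

\begin{theorem}\label{t3}
If Assumption \ref{a1} holds with $D>2/3$, then
$n^{1/3}\{\hat\psi_n(t_0)-\psi(t_0)\}\law\kappa(t_0)\Ch$ at every regular point. If
Assumptions \ref{a1} and \ref{a2} hold with $D>5/6$, then
$n^{1/2}(\mathcal E_n-\mu_n)\law N(0,\sigma_I^2)$.
\end{theorem}
For example, let $\{\zeta_i\}$ be $\phi$-mixing with $\sum\phi(k)^{1/2}<\infty$.
Correlations are bounded by $2\phi(k)^{1/2}=O(1/k)$, so the covariance bound holds
with $\mathbf B=L^2$ and every $D<1$. This covers $\phi$-mixing Markov chains and
frailty models.

We turn to the two standard models of long memory. Below $l$ is slowly varying and
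$H_k$ is the $k$th Hermite polynomial.

\begin{ass}\label{a3}
$T_i=g(\xi_i)$, where $g$ is measurable and $\{\xi_i\}$ is a stationary standard
Gaussian sequence with covariances $k^{-d}l(k)$ and a spectral density bounded away
from zero. The Hermite rank $r$, which is the least $k\ge1$ such that
$E[H_k(\xi_1);T_1>t]\neq0$ for some $t\le b$, satisfies $D:=rd<1$.
\end{ass}
The spectral condition holds for fractional Gaussian noise and for invertible
fractional ARIMA sequences with long memory. Put
\[
a_n^2=\Var\Big(\frac1n\sum_{i=1}^nH_r(\xi_i)\Big),\qquad
\chi(t)=\frac1{r!}E[H_r(\xi_1);T_1>t].
\]
Then $a_n^2$ is asymptotically proportional to $n^{-D}l(n)^r$. By \cite{DM,Ta},
$(na_n)^{-1}\sum_{i\le n}H_r(\xi_i)\law Z$, where the Hermite variable $Z$ has
variance one and is Gaussian only for $r=1$.

\begin{ass}\label{a4}
$T_i=g(\xi_i)$, where $\xi_i=\varepsilon_i+\sum_{j\ge1}c_j\varepsilon_{i-j}$ with
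$c_j=j^{-(1+D)/2}l(j)$ and $0<D<1$. The $\varepsilon_i$ are i.i.d., with mean zero
and a finite sixth moment. Their density $\varrho$ and its first two derivatives are
continuous and $O(x^{-2})$ at infinity. The map $g$ is an increasing $C^2$
diffeomorphism of $\mathbb R$ onto $(0,b')$, where $b<b'\le\infty$.
\end{ass}
In this case put $a_n^2=\Var(n^{-1}\sum_{i\le n}\xi_i)$, let $\chi(t)$ be the density
of $\xi_1$ at $g^{-1}(t)$, and let $Z$ be standard normal. In both models define
\[
\eta=-(\chi/S)'\ \text{ in (H)},\qquad \eta=\chi'\ \text{ in (F)},\qquad
\beta=f_\Ch(0)\int_I\eta^2/\kappa .
\]

\begin{theorem}\label{t4}
Let Assumptions \ref{a1}(c) and \ref{a3} hold. Let $Z$, $\Ch$ and
$\mathcal N\sim N(0,\sigma_I^2)$ be independent.

(i) For almost every $t_0\in(0,b)$ with $\psi'(t_0)>0$,
\begin{align*}
n^{1/3}\{\hat\psi_n(t_0)-\psi(t_0)\}&\law\kappa(t_0)\Ch+c\,\eta(t_0)Z
 &&\text{if } n^{1/3}a_n\to c<\infty,\\
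a_n^{-1}\{\hat\psi_n(t_0)-\psi(t_0)\}&\law\eta(t_0)Z
 &&\text{if } n^{1/3}a_n\to\infty.
\end{align*}

(ii) Suppose that $\psi$ is $C^2$ with $\psi'>0$ on an open interval $U\supset I$,
and that $g^{-1}(U)$ consists of finitely many intervals, each of which $g$ maps
$C^2$-diffeomorphically onto $U$. Then
\begin{align*}
n^{1/2}(\mathcal E_n-\mu_n)&\law\mathcal N+c^2\beta Z^2
 &&\text{if } n^{5/12}a_n\to c<\infty,\\
n^{-1/3}a_n^{-2}(\mathcal E_n-\mu_n)&\law\beta Z^2
 &&\text{if } n^{5/12}a_n\to\infty,\ n^{1/3}a_n\to0,\\
n^{1/3}\mathcal E_n&\law\textstyle\int_Im(c\,\eta(t)Z,\kappa(t))\,dt
 &&\text{if } n^{1/3}a_n\to c<\infty,\\
a_n^{-1}\mathcal E_n&\law|Z|\textstyle\int_I|\eta|
 &&\text{if } n^{1/3}a_n\to\infty.
\end{align*}

All statements except those with $0<c<\infty$ also hold with Assumption \ref{a4} in
place of Assumption \ref{a3}.
\end{theorem}

Let $\Phi$ be the standard normal distribution function. The basic example is
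$g=F^{-1}\circ\Phi$, for which $r=1$. In problem (H) we then have
$\eta(t)=\lambda(t)\{x-E(\xi_1|\xi_1>x)\}$ with $x=\Phi^{-1}(F(t))$. This is nonzero
wherever $\lambda$ is, so both thresholds are sharp. In this example no other
estimator retains the cube root rate when $d<2/3$.

\begin{pr}\label{p1}
In problem (H) let $g=F^{-1}\circ\Phi$, let $F(t_0)>0$, and let the spectral density
of $\{\xi_i\}$ be at least a positive multiple of $|u|^{d-1}$. There are $c>0$ and
increasing maps $g_n$, also giving nondecreasing hazards on $(0,b)$, with the
following property. Every estimator of the hazard at $t_0$ errs by at least
$cn^{-d/2}$, with probability at least $1/4$, under $g$ or under $g_n$.
\end{pr}

\begin{note}\rm
Theorem \ref{t1}(i) can also be used where $\eta$ vanishes. Take Grenander's
estimator for uncensored data with $g=F^{-1}\circ\Phi$, and let $f$ be $C^2$ with
$f'<0$ near the median $t_0$. Then $-\psi_n(t_0)=n^{-1}\sum_ip_{t_0}(\zeta_i)$, and
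by Mehler's formula $p_{t_0}$ has Hermite rank two. So at the median the limit is
Chernoff's for $d>1/3$ and a multiple of Rosenblatt's variable for $d<1/3$.
\end{note}

\begin{note}\rm
The memory of the censoring times has no effect in Theorem \ref{t4}, because $\mu_n$
uses the observed risk set. If $\bar G_n$ is the empirical version of $\bar G$, then
(\ref{eY}) below gives
\[
\int_I(\kappa_n-\kappa)=-\frac13\int_I\kappa\,\frac{\bar G_n-\bar G}{\bar G}
+O_P\big(a_n+\sup|\bar G_n-\bar G|^2\big).
\]
Hence $\kappa_n$ can be replaced by $\kappa$ when
$\sup|\bar G_n-\bar G|=o_P(n^{-1/6})$. For subordinated Gaussian censoring times
this holds when their own exponent $D$ exceeds $1/3$, cf.\ \cite{DT}.
\end{note}

\section{Comments}
Under long memory the monotone estimators are centred at the random function
$\psi_n$. With smooth conditional densities, intervals based on Chernoff's law cover
$\psi_n(t_0)$ with the nominal asymptotic probability for every $D$. They do the
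same for $\psi(t_0)$ when $D>2/3$, while their coverage of $\psi(t_0)$ tends to zero
when $D<2/3$ and $\eta(t_0)\ne0$. For $2/3<D<5/6$ and $\beta>0$ the pointwise
intervals are valid, yet the $L_1$ goodness of fit test calibrated for independent
data rejects a true hypothesis with probability tending to one.

We have not treated the $L_1$ error up to the end points of $[0,b]$, Gaussian
sequences whose spectral density vanishes, or linear processes exactly at the
thresholds.

\appendix
\section{Proofs}
Constants $C$ do not depend on $n$ or on the intervals involved. We write
$\|\cdot\|_k$ for the $L^k$ norm conditionally on the censoring times, and $\osc_J$
for the oscillation over $J$. Let $G_n(J)$ be the fraction of $\tau_1,\dots,\tau_n$
in $J$, and put $\nu(J)=\int_J\|p_t\|\,dt$ and $y_n=S\bar G_n$. Fix $q$ with
\[
\max(1/2,1-D)<q<1-D/2 .
\]
Define
\begin{align*}
A_n(t,v)&=\frac1n\sum_i1\{\tau_i\ge t\}\{v(\zeta_i)-Ev(\zeta_i)\},
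&K_n(t)&=\sum_i1\{\tau_i\ge t\}p_t(\zeta_i),\\
\tilde Y(t)&=Y(t)-\sum_i1\{\tau_i\ge t\}\pi_t(\zeta_i),
&\tilde N(t)&=N(t)-\int_0^tK_n .
\end{align*}
For fixed $t$, both $\tilde N(t)$ and $\tilde Y(t)$ are sums of bounded martingale
differences for the filtration
$\mathcal F_i=\mathcal G\vee\sigma(T_1,\zeta_2,\dots,T_i,\zeta_{i+1})$. With
$\theta_n=\psi_n-\psi$ and $u_t=p_t-\lambda(t)\pi_t$ we have
\begin{gather}
\Psi_n(t)-\Psi(t)=\int_0^t\theta_n+\int_0^tQ_n\,d\tilde N,\qquad
\theta_n=\lambda(R_n-R)+nQ_nX_n,\label{edec}\\
X_n(t):=A_n(t,p_t)-\lambda(t)\{Y(t)/n-y_n(t)\}
=A_n(t,u_t)-\lambda(t)\tilde Y(t)/n.\label{eX}
\end{gather}
The function $Q_n$ is monotone, since in (F) it changes only at censoring times. On
the event $\{Y(b)\ge ny(b)/2\}$, for $s<t$ in $J\subset[0,b]$ and $M$ of bounded
variation,
\begin{equation}\label{eQ}
\begin{gathered}
|nQ_n|\le C,\qquad \osc_J(nQ_n)\le C\osc_JY/n,\\
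\Big|\int_s^t\{Q_n-Q_n(s)\}\,dM\Big|\le\osc_JQ_n\,\osc_JM .
\end{gathered}
\end{equation}
The last bound follows by partial integration.

\begin{lem}\label{l2}
For $v\in\mathbf B$ and closed intervals $J\subset[0,b]$:

(a) $\|\sup_t|A_n(t,v)|\|_2\le Ca_n\|v\|$ and
$\|\osc_JA_n(\cdot,v)\|_2\le Ca_nG_n(J)^q\|v\|$;

(b) $\osc_J\tilde N\le O_1+O_2$, where $\|O_1\|_4\le C\{n\nu(J)+\log^4n\}^{1/2}$ and
$\|O_2\|_2\le C$;

(c) $\|\osc_J\tilde Y\|_2\le C+C\{n\nu(J)+nG_n(J)\}^{1/2}\log n$.
\end{lem}

\prf{Lemma \ref{l2}}
(a) By Karamata's theorem and Potter's bound, the sum of $v(\zeta_i)-Ev(\zeta_i)$
over any $k\le n$ distinct indices has $L^2$ norm at most
\[
C\|v\|\Big(k+k\sum_{i\le k}\sup_{j\ge i}a_j^2\Big)^{1/2}
\le C\|v\|ka_k\le C\|v\|na_n(k/n)^q .
\]
Order the indices according to $\tau_i$. Both quantities in (a) are at most $2/n$
times a maximal partial sum of $k$ terms, with $k=n$ or $k=nG_n(J)$. A partial sum
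uses at most one dyadic block of each length $2^j\le k$, and there are at most
$k2^{-j}$ blocks of that length. So the maximum has norm at most
$C\|v\|na_n\sum_j(k2^{-j})^{1/2}(2^j/n)^q$. Since $q>1/2$, this gives (a).

(b) By Minkowski's inequality $\|\sum_i\int_Jp_t(\zeta_i)\,dt\|_2\le Cn\nu(J)$.
Rosenthal's martingale inequality \cite{HH} therefore bounds the fourth moment of
the increment of $\tilde N$ over $J$ by $C\{n^2\nu(J)^2+n\nu(J)\}$. Bisect $J$
according to $\nu$, $\lceil3\log_2n\rceil$ times. The oscillation over the resulting
grid has $L^4$ norm at most
\[
C\sum_j\{2^{-j}n^2\nu(J)^2+n\nu(J)\}^{1/4}\le C\{n\nu(J)+\log^4n\}^{1/2}.
\]
As $N$ is monotone, passing from the grid to all of $J$ costs at most twice the
largest value of $\sum_i\int_{J'}p_t(\zeta_i)\,dt$ over the cells $J'$. That maximum
has $L^2$ norm at most $C\{\sum_{J'}n^2\nu(J')^2\}^{1/2}\le C$.

(c) For $s<t$ we have
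$\|\tilde Y(t)-\tilde Y(s)\|_2^2\le Cn\{\nu([s,t))+G_n([s,t))\}$, which is additive
in the interval. Add the points $\tau_i$ and $\tau_i+$ to the grid in (b), apply the
Rademacher-Menshov inequality, and treat the cells as before. \eop

\prf{Lemma \ref{l1}}
We have $Y(t)/n-y_n(t)=A_n(t,\pi_t)+\tilde Y(t)/n$ and
$A_n(t,\pi_t)=-\int_0^tA_n(t,p_s)\,ds$. Since $n^{-1/2}\log n=o(a_n)$, Lemma
\ref{l2} gives
\begin{equation}\label{eY}
\sup_{[0,b]}|Y/n-y_n|=O_P(a_n).
\end{equation}
Assumption \ref{a1}(c) and monotonicity give $\sup|\bar G_n-\bar G|=o_P(1)$. In
particular the event in (\ref{eQ}) has probability tending to one.

For centred $v\in\mathbf B$, the variance of
$n^{-1}\sum_i\{1\{\tau_i\ge t\}-\bar G(t)\}v(\zeta_i)$ is $o(a_n^2)$. Indeed, by
independence the covariance of the terms at lag $k$ is a product of two covariances,
which are $o(1)$ and $O(a_k^2)$. Hence, in $L^2$,
\begin{equation}\label{ecens}
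X_n(t)=\bar G(t)\,\frac1n\sum_iu_t(\zeta_i)+o(a_n).
\end{equation}
The remainder has norm at most $Ca_n\{\|p_t\|+\lambda(t)\}$, so (\ref{ecens}) may be
integrated. Use (\ref{edec}) with $R_n=R=1$, and bound the integral against
$\tilde N$ by (\ref{eQ}) and Lemma \ref{l2}(b). Since $u_s/S(s)$ is the derivative
of $-\pi_s/S(s)$, we obtain, uniformly on $[0,b]$,
\[
\Lambda_n(t)-\Lambda(t)=\int_0^t\frac1n\sum_i\frac{u_s(\zeta_i)}{S(s)}\,ds+o_P(a_n)
=1-\frac1n\sum_i\frac{\pi_t(\zeta_i)}{S(t)}+o_P(a_n).
\]
The integral is $O_P(a_n)$. There are almost surely no tied lifetimes, so
$S_n=\exp\{-\Lambda_n+O_P(1/n)\}$, and the uniform statements follow. For the last
statement, insert them and (\ref{ecens}) in the formula for $\theta_n$ in
(\ref{edec}), and use $nQ_n\to R/y$. \eop

\prf{Theorem \ref{t1}}
Put $d_n=n^{-1/3}$ in case (i) and $d_n=a_n$ in case (ii). Let
$J_h=[t_0-h,t_0+h]$. By regularity there is $\delta>0$ such that, for
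$h\le2\delta$, the quantities $\nu(J_h)$, $P(\tau_1\in J_h)$ and
$\osc_{J_h}\lambda$ are at most $Ch$. By (\ref{edec}),
\begin{multline}\label{eloc}
\Psi_n(t_0+h)-\Psi_n(t_0)-h\psi_n(t_0)\\
=\int_{t_0}^{t_0+h}\{\psi-\psi(t_0)\}
+\int_{t_0}^{t_0+h}\{\theta_n-\theta_n(t_0)\}
+\int_{t_0}^{t_0+h}Q_n\,d\tilde N .
\end{multline}
Call the three terms $I_1(h),I_2(h),I_3(h)$. We have
$I_1(h)\sim\psi'(t_0)h^2/2$ as $h\to0$. By monotonicity of $\psi$ there is $c>0$
such that $I_1(h)\ge ch^2$ for all admissible $h$.

We may work on an event $\Omega_n$, of probability arbitrarily close to one, on
which (\ref{eQ}) holds and $|X_n(t_0)|+\sup|R_n-R|\le Ca_n$.

\stp{The term $I_2$.}
Let $d_n\le h\le2\delta$. For $t\in J_h$ we have
$\|u_t-u_{t_0}\|\le\|p_t-p_{t_0}\|+Ch$ and $\|\tilde Y(t)\|_2\le n^{1/2}$. By
(\ref{eX}), Lemma \ref{l2}(a) and Jensen's inequality,
\begin{equation}\label{eI2}
E\int_{J_h}|X_n-X_n(t_0)|\le Ch\{a_n\omega(h)+a_nh^q+n^{-1/2}\}.
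\end{equation}
The same bound holds on $\Omega_n$ with $\theta_n$ in place of $X_n$. To see this,
use the formula for $\theta_n$ in (\ref{edec}). On $\Omega_n$ the oscillation of
$nQ_n$ over $J_h$ has mean $O(h)$. That of $R_n-R$ is at most
$\int_{J_h}|\theta_n|+Cn^{-1}\osc_{J_h}\tilde N$, which has mean
$O(a_nh+n^{-1/2})$.

Divide (\ref{eI2}) by $h^2$ and sum over $h=2^jd_n\le2\delta$. This gives
\[
E\Big[\sup_{|h|\le\delta}\frac{|I_2(h)|}{h^2+d_n^2};\Omega_n\Big]
\le C\Big\{\frac{a_n}{d_n}\sum_j2^{-j}\omega(2^jd_n)
+a_nd_n^{q-1}+\frac{n^{-1/2}}{d_n}\Big\}.
\]
The first term tends to zero by dominated convergence if $a_n=O(d_n)$, and is
$O(a_n\log n)$ if $\omega(h)=O(h)$. The second tends to zero because $1-q<D$. The
third is at most $Cn^{-1/6}$.

\stp{The term $I_3$.}
By (\ref{eQ}) and Lemma \ref{l2}(b),
$E[\sup_{|x|\le h}|I_3(x)|;\Omega_n]\le C(h/n)^{1/2}$ for $d_n\le h\le2\delta$.
Summing over dyadic scales, we get for $L\ge1$
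\begin{equation}\label{eI3}
E\Big[\sup_{Ld_n\le|h|\le\delta}|I_3(h)|/h^2;\Omega_n\Big]\le CL^{-3/2}.
\end{equation}
In case (ii) the same bound shows that $d_n^{-2}I_3(d_nx)\to0$ in probability,
uniformly on compact sets.

In case (i) consider $n^{-1/3}\{\tilde N(t_0+d_nx)-\tilde N(t_0)\}$, whose
martingale differences are $O(n^{-1/3})$. For intervals $J,J'\subset J_{Ld_n}$, the
conditional covariances of the increments of $\tilde N$ add up to
\[
\int_{J\cap J'}K_n+O_P(n\nu(J)\nu(J'))
=nf(t_0)\bar G(t_0)|J\cap J'|+o_P(n^{2/3}).
\]
The martingale central limit theorem \cite{HH} gives convergence of the finite
dimensional distributions to those of $\{f(t_0)\bar G(t_0)\}^{1/2}W$. It applies
equally under $P(\cdot\,|\,A_n)$ for $A_n\in\mathcal G=\mathcal F_0$ with
$\liminf P(A_n)>0$.

By regularity, $\nu([t_0+d_nx,t_0+d_nx'])/d_n\to\|p_{t_0}\|(x'-x)$. So by Lemma
\ref{l2}(b), the probability of an oscillation larger than $\epsilon$ on $[x,x']$ is
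asymptotically at most $C\epsilon^{-4}(x'-x)^2$. This proves tightness. By
(\ref{eQ}) and $nQ_n(t_0)\to R(t_0)/y(t_0)$, we get
$d_n^{-2}I_3(d_nx)\law\sigma(t_0)W(x)$ independently of $\mathcal G$.

\stp{The slope.}
Let $\Upsilon_n(x)$ be $d_n^{-2}$ times (\ref{eloc}) at $h=d_nx$. We have shown that
$\Upsilon_n$ converges to $\sigma(t_0)W(x)+\psi'(t_0)x^2/2$ in case (i), and to
$\psi'(t_0)x^2/2$ in case (ii). Moreover, for large $L$, we have
$\Upsilon_n(x)\ge cx^2/2$ for all admissible $|x|\ge L$ with probability close to
one. This follows from the bounds on $I_2$ and $I_3$ for $|d_nx|\le\delta$, and from
Lemma \ref{l1} for $|d_nx|>\delta$.

The minorant of $\Upsilon_n$ has left slope
$d_n^{-1}\{\hat\psi_n(t_0)-\psi_n(t_0)\}$ at zero. This slope is at most $z$ if and
only if the largest minimiser of $\Upsilon_n(x)-zx$ is nonnegative, where we use the
lower semicontinuous version of $\Upsilon_n$. These minimisers are tight. By the
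argmax theorem \cite{KP} and Brownian scaling they converge in law to
$\{z+\kappa(t_0)\Ch\}/\psi'(t_0)$ in case (i), and to $z/\psi'(t_0)$ in case (ii).
Since $\Ch$ has a symmetric density, the theorem follows. \eop

\prf{Theorem \ref{t2}}
We use the following known facts.
\begin{itemize}
\item[(K1)] \cite{PT} Let $\Pi$ be a unit rate Poisson process on
$E\times\mathbb R_+$ and let $p$ be a probability density on $E$. Let $e$ be the
minimum of $x/p(w)$ over the points $(w,x)$ of $\Pi$. Then $e$ is standard
exponential, the minimising $w$ has density $p$, and the other points, lowered by
$ep$, form a unit rate Poisson process. These three objects are independent.
\item[(K2)] \cite{KMT} A compensated unit rate Poisson process can be coupled with a
Brownian motion so that their maximal distance on $[0,n]$ is $O_P(\log n)$.
\item[(K3)] \cite{G89,G11} The density $f_\Ch$ is continuous and symmetric, and
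$P(|\Ch|>x)\le Ce^{-cx^3}$. The minorant of $W(u)+u^2$ is piecewise linear. The
number of its pieces with slope in $[z,z+1]$ has a finite second moment, and its law
does not depend on $z$.
\end{itemize}
Let $I_0$ be a compact interval inside the neighbourhood of Assumption \ref{a2},
with $I$ in its interior. We condition on the censoring times, and may assume that
$\sup|\bar G_n-\bar G|\to0$.

\stp{Step 1. A Poisson process.}
Take $\Pi$ independent of $\mathcal G$, with $E=\mathbb R_+\times\{0,1\}$. Apply (K1)
$n$ times. At step $i$ use the conditional density of $(T_i,\delta_i)$ given
$\mathcal F_{i-1}$, and then draw $\zeta_{i+1}$ from its conditional law with
auxiliary randomness. This produces the data with the correct law, together with
i.i.d.\ exponential variables $e_i$ independent of the data. The observed deaths are
exactly the points of $\Pi$ on the sheet $\delta=1$ that lie on or under the curve
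\[
L_n(t)=\sum_ie_i1\{\tau_i\ge t\}p_t(\zeta_i).
\]
Put $L_n^0=nf\bar G_n$, which is now deterministic, and let
$\Delta_n=(L_n-L_n^0)/n$ and $M=N-\int L_n$. Then
\begin{equation}\label{evar}
\begin{gathered}
d\Psi_n=(\psi+\vartheta_n)\,dt+Q_n\,dM,\\
\vartheta_n:=Q_nL_n-\psi=\lambda(R_n-R)+nQ_n\{\Delta_n-\lambda(Y/n-y_n)\}.
\end{gathered}
\end{equation}

\stp{Step 2. Oscillation bounds.}
Lemma \ref{l2}(a) also holds with $e_iv(\zeta_i)$ in place of $v(\zeta_i)$, because
the covariances at nonzero lags are unchanged. Consider closed intervals
$J\subset I_0$ with $|J|\ge n^{-1/3}$, and put $x_J=|J|+G_n(J)$. By the choice of
$q$,
\begin{equation}\label{eabs}
(x_J/n)^{1/2}\log n\le Ca_nx_J^q .
\end{equation}
Write $p_t=p_s+\int_s^t\dot p_u\,du$ and $\pi_t=\pi_s-\int_s^tp_u\,du$, and apply
Lemma \ref{l2}. This shows that $\Delta_n$, $A_n(t,p_t)$ and $\bar v_n$ are
$O_P(a_n)$ uniformly on $I_0$, and that
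\begin{equation}\label{eosc1}
\|\osc_J\Delta_n\|_2+\|\osc_J(Y/n-y_n)\|_2\le Ca_nx_J^q .
\end{equation}
In particular $K_n\le Cn$ on $I_0$ with probability tending to one. Freedman's
exponential martingale inequality on a grid of mesh $1/n$, and the monotonicity of
$N$, then give
\begin{equation}\label{eFr}
\osc_J\tilde N\le C(n|J|\log n)^{1/2}\quad\text{for all such }J,
\end{equation}
again with probability tending to one.

Let $\Omega_n$ be an event of probability arbitrarily close to one on which
(\ref{eQ}) and (\ref{eFr}) hold. We also require that the uniform $O_P(a_n)$ bounds
above, in Lemma \ref{l1} and in (\ref{eY}) hold on it with a fixed constant. On
$\Omega_n$ we have $|\theta_n|+|\vartheta_n|\le Ca_n$ on $I_0$. By (\ref{edec}) and
(\ref{eabs}) we also have $\osc_J(R_n-R)\le Ca_nx_J^q$. By (\ref{eQ}),
\[
\osc_J(nQ_n)\le C\{x_J+\osc_J(Y/n-y_n)\}\le C(x_J+a_n).
\]
Thus (\ref{evar}) and (\ref{eosc1}) yield
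\begin{equation}\label{eosc2}
\|1_{\Omega_n}\osc_J\vartheta_n\|_2\le Ca_nx_J^q .
\end{equation}
Finally $\vartheta_n(t)-\theta_n(t)=O_P(n^{-1/2})$ for each $t$. Lemma \ref{l1} and
bounded convergence give
\begin{equation}\label{elin}
\int_I(\vartheta_n-\bar v_n)^2=o_P(a_n^2).
\end{equation}

\stp{Step 3. A uniform bound, and the case $D<2/3$.}
Let $t$ range over a compact neighbourhood of $I$ in the interior of $I_0$, and put
$u=t+n^{-1/3}$. By the definition of the minorant,
\[
\hat\psi_n(t)\le\sup_{s<t}\frac{\Psi_n(u)-\Psi_n(s)}{u-s}.
\]
On $\Omega_n$ the quotient is at most $\psi(u)+C(a_n+n^{-1/3}\log n)$. For
$s\in I_0$ this follows from (\ref{edec}), (\ref{eQ}) and (\ref{eFr}), and for
$s\notin I_0$ from Lemma \ref{l1}. The lower bound is symmetric. Thus, uniformly on
this neighbourhood,
\begin{equation}\label{esup}
|\hat\psi_n-\psi|\le C(a_n+n^{-1/3}\log n)\quad\text{on }\Omega_n .
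\end{equation}
Suppose $D<2/3$. Then (\ref{esup}), Theorem \ref{t1}(ii), Lemma \ref{l1} and bounded
convergence give $\int_I|\hat\psi_n-\psi-\bar v_n|=o_P(a_n)$, which proves (ii).
From now on $D\ge2/3$.

\stp{Step 4. Brownian approximation on blocks.}
Fix a small $\gamma>0$ and put $h=n^{-1/3+2\gamma}$. Divide $I$ into blocks $J$ with
lengths between $h$ and $2h$. Let $J^+$ be $J$ enlarged by margins of length
$n^{-1/3+\gamma}$, and let $s=s_J$ be the left end point of $J^+$. There are
$O(1/h)$ blocks, and $\sum_Jx_{J^+}\le C$. By concavity,
$\sum_Jx_{J^+}^q\le Ch^{q-1}$.

For integers $|j|\le Cna_n$, let $M^j$ be the compensated counting process, on
$I_0$, of the points of $\Pi$ under $L_n^0+j$. Up to sign, $M^j-M^0$ is a
compensated Poisson process of rate $|j|$. By the exponential maximal inequality,
with probability tending to one,
\[
\osc_{J^+}(M^j-M^0)\le(na_nh)^{1/2}\log n\quad\text{for all }J\text{ and }j.
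\]
If $j\le n\Delta_n\le j'$ on $J^+$, then the deaths in $J^+$ include all points
under $L_n^0+j$, and they all lie under $L_n^0+j'$. Choose
$j'-j\le n\osc_{J^+}\Delta_n+2$. Then
\begin{equation}\label{esand}
\osc_{J^+}(M-M^0)\le C\{(na_nh)^{1/2}\log n+nh\osc_{J^+}\Delta_n\}.
\end{equation}
This bound is pathwise, so the dependence of $L_n$ on $\Pi$ does not matter.

By (K2) and a deterministic time change there is a two-sided Brownian motion $W$,
independent of $\mathcal G$, such that
\begin{equation}\label{eKMT}
\osc_{I_0}\Big(M^0-\operatorname{sgn}(R)\int(L_n^0)^{1/2}\,dW\Big)\le C\log n
\end{equation}
with probability arbitrarily close to one. We add (\ref{esand}) and (\ref{eKMT}) to
the requirements on $\Omega_n$. Let $\sigma_J$ and $\kappa_J$ be $\sigma(s)$ and
$\kappa(s)$ with $y$ replaced by $y_n$. For $t\in\mathbb R$ define
\[
\Gamma_J(t)=\Psi_n(s)+\{\psi(s)+\vartheta_n(s)\}(t-s)+\tfrac12\psi'(s)(t-s)^2
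+n^{-1/2}\sigma_J\{W(t)-W(s)\}.
\]
We claim that $\rho_J=\sup_{J^+}|\Psi_n-\Gamma_J|$ satisfies
\begin{equation}\label{erho}
\|1_{\Omega_n}\rho_J\|_2\le C\Big\{h^3+ha_nx_{J^+}^q
+(x_{J^+}+a_n^{1/2}\log n)\Big(\frac hn\Big)^{1/2}+\frac{\log n}n\Big\}.
\end{equation}
Start from (\ref{evar}) and make the following replacements. The costs are measured
in the norm on the left of (\ref{erho}).
\begin{enumerate}
\item Replace $\psi+\vartheta_n$ by $\psi(s)+\psi'(s)(t-s)+\vartheta_n(s)$. By
(\ref{eosc2}) this costs $C(h^3+ha_nx_{J^+}^q)$.
\item Replace $M$ by $M^0$. By (\ref{eQ}), (\ref{esand}) and (\ref{eosc1}) this
costs $C\{(a_nh/n)^{1/2}\log n+ha_nx_{J^+}^q\}$.
\item Replace $Q_n$ by the constant $R(s)/\{ny_n(s)\}$. By (\ref{eQ}) and Doob's
inequality for $M^0$ this costs $C(x_{J^+}+a_n)(h/n)^{1/2}$.
\item Use (\ref{eKMT}), and then replace $L_n^0$ by $L_n^0(s)$ in the stochastic
integral. By Doob's inequality this costs $C\{n^{-1}\log n+x_{J^+}(h/n)^{1/2}\}$.
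\end{enumerate}
The result is $\Gamma_J$, which proves (\ref{erho}).

\stp{Step 5. Approximation of the estimator in $L_1$.}
By Brownian scaling, the minorant of $\Gamma_J$ over $\mathbb R$ has slope
$\psi(s)+\psi'(s)(t-s)+\vartheta_n(s)+B_n(t)$ at $t\in J$, where
\[
B_n(t)=n^{-1/3}\kappa_JV_J\big(n^{1/3}(t-s)\psi'(s)/\kappa_J\big)
\]
and $V_J$ is a copy of $V$ built from $W$. Since $x+V_J(x)$ is monotone, (K3) shows
that all the $|V_J|$ are at most $\log n$ on the rescaled intervals $J^+$, except
with probability smaller than any power of $1/n$. We add this to $\Omega_n$.

On $\Omega_n$ the minorant of $\Gamma_J$ then has a vertex in each margin of $J^+$.
By (\ref{esup}) and $\psi'>0$, so does the minorant of $\Psi_n$. On $J$, therefore,
both coincide with the minorants formed over $J^+$, and so they differ by at most
$\rho_J$.

Let $k_J$ be the number of linear pieces of the minorant of $\Gamma_J$ that meet
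$J$. On each such piece the difference of the two minorants is convex and bounded by
$\rho_J$. Its total variation there is at most $4\rho_J$. Hence the two slopes are
at distance at most $4k_J\rho_J$ in $L_1(J)$.

On $\Omega_n$ the rescaled slopes of these pieces lie in a deterministic interval of
length $O(n^{2\gamma})$. So $\|1_{\Omega_n}k_J\|_2\le Cn^{2\gamma}$ by (K3). Apply
the Cauchy-Schwarz inequality in each block and sum (\ref{erho}) over the blocks.
Using also (\ref{eosc2}), we obtain
\begin{multline}\label{eL1}
E\Big[\int_I|\hat\psi_n-\psi-\vartheta_n-B_n|;\Omega_n\Big]\\
\le Cn^{2\gamma}\Big\{h^2+a_nh^q+\Big(\frac hn\Big)^{1/2}
+\Big(\frac{a_n}{nh}\Big)^{1/2}\log n+\frac{\log n}{nh}\Big\}.
\end{multline}
Recall that $q>1/2$. For small $\gamma$ the right side is $o(n^{-1/2})$ if $D>2/3$.
If $D=2/3$ it is $O(n^{-2/5})$, which is both $o(n^{-1/3})$ and $o(n^{1/3}a_n^2)$.

\stp{Step 6. The process $B_n$.}
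If $|V|<x/2$ at the points $-x,0,x$, then the minorant of $W(u)+u^2$ has vertices in
$[-x,0)$ and in $[0,x)$. So outside an event of probability at most $Ce^{-cx^3}$,
$V(0)$ equals a function, bounded by $x$, of the increments of $W$ on $[-x,x]$. It
follows that for all $t,t'\in I$ and all real $z$,
\begin{multline}\label{ecov}
n^{2/3}\big|\Cov(|B_n(t)|,|B_n(t')|)\big|\\
+\big|\Cov\big(\operatorname{sgn}(B_n(t)+z),\operatorname{sgn}(B_n(t')+z)\big)\big|
\le Ce^{-cn^{1/3}|t-t'|}.
\end{multline}
By (\ref{eY}) and $\sum_Jx_{J^+}\le C$,
\[
E\int_I|B_n|=n^{-1/3}E|\Ch|\sum_J|J|\kappa_J
=\mu_n+O_P\{n^{-1/3}(h+a_n)\}=\mu_n+o_P(n^{-1/2}).
\]
By (\ref{ecov}), pairs of points in different blocks contribute $O(n^{-2\gamma})$ to
$n\Var\int_I|B_n|$. Stationarity within the blocks then gives
\[
n\Var\int_I|B_n|\to\int_{-\infty}^\infty\Cov(|V(0)|,|V(x)|)\,dx
\int_I\frac{\kappa^3}{\psi'}=\sigma_I^2 .
\]
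Now compute $B_n$ on $J$ from the minorant over $J^+$ only, and truncate it at
$n^{-1/3}\log n$. In $L^2$ this changes $\int_I|B_n|$ by less than any power of
$1/n$. The variables $n^{1/2}\int_J|B_n|$ become $1$-dependent, with variances
$O(h)$, and they are bounded by $Cn^{-1/6+2\gamma}\log n$. Omitting every
$\lceil\log n\rceil$th centred variable changes their sum by $o(1)$ in $L^2$, and
leaves independent groups that are uniformly small. By Lindeberg's theorem,
\begin{equation}\label{eclt}
n^{1/2}\Big(\int_I|B_n|-\mu_n\Big)\law N(0,\sigma_I^2).
\end{equation}
The convergence is independent of $\mathcal G$, because $W$ is.

\stp{Step 7. The effect of $\vartheta_n$.}
The function $\vartheta_n$ may depend on $W$, so we need a bound that is uniform in
the shift. For $t\in J$ put
\[
\Xi(t,z)=|B_n(t)+z|-|B_n(t)|-m(z,n^{-1/3}\kappa_J)+m(0,n^{-1/3}\kappa_J).
\]
Then $\Xi(t,0)=0$, and $\partial_z\Xi(t,z)$ is $\operatorname{sgn}(B_n(t)+z)$ minus
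its mean. Divide $I$ into intervals $J'$ with lengths of order
$h'=n^{-1/6+\gamma}$. By (\ref{ecov}),
\[
E\sup_{|z|\le Ca_n}\Big|\int_{J'}\Xi(t,z)\,dt\Big|
\le\int_{-Ca_n}^{Ca_n}\Big\|\int_{J'}\partial_z\Xi(t,z)\,dt\Big\|_2dz
\le Ca_n(h'n^{-1/3})^{1/2}.
\]
On each $J'$ replace $\vartheta_n$ by its value at the left end point. Since
$|\partial_z\Xi|\le2$, (\ref{eosc2}) gives
\[
E\Big[\Big|\int_I\Xi(t,\vartheta_n(t))\,dt\Big|;\Omega_n\Big]
\le Ca_n\{(h')^q+(h'n^{1/3})^{-1/2}\}=o(a_nn^{-1/12})
\]
for small $\gamma$. Consequently
\begin{multline}\label{efin}
\int_I|B_n+\vartheta_n|=\int_I|B_n|\\
+\sum_J\int_J\{m(\vartheta_n,n^{-1/3}\kappa_J)-m(0,n^{-1/3}\kappa_J)\}
+o_P(a_nn^{-1/12}).
\end{multline}
The function $m$ is Lipschitz in both arguments. So (\ref{eL1}), (\ref{eclt}),
(\ref{efin}) and (\ref{elin}) prove (ii).

By (K3), $E|\Ch+x|=E|\Ch|+f_\Ch(0)x^2+o(x^2)$ as $x\to0$. If $n^{1/3}a_n\to0$, the
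sum in (\ref{efin}) is therefore
$n^{1/3}f_\Ch(0)\int_I\vartheta_n^2/\kappa+o_P(n^{1/3}a_n^2)$. By (\ref{elin}) we
may replace $\vartheta_n$ by $\bar v_n$ here. Finally
$2a_nn^{-1/12}\le n^{-1/2}+n^{1/3}a_n^2$. Absorbing the $o_P(n^{-1/2})$ terms into
$\mathcal N_n$ proves (i). \eop

\prf{Theorem \ref{t3}}
If $D>2/3$ then $a_n=o(n^{-1/3})$, and we apply Lemma \ref{l1} and Theorem
\ref{t1}(i). If $D>5/6$ then $n^{1/3}a_n^2=o(n^{-1/2})$, and we apply Theorem
\ref{t2}(i). \eop

\prf{Theorem \ref{t4}}
For each model we verify Assumption \ref{a1}, and Assumption \ref{a2} under the
conditions of (ii). We also show that, for almost every $t$,
\begin{equation}\label{ered}
\bar v_n(t)=a_n\eta(t)Z_n+o(a_n)\ \text{ in }L^2,\qquad Z_n\law Z .
\end{equation}
Under Assumption \ref{a2} the remainder is $O(a_n)$ in $L^2$ uniformly on $I$, so by
dominated convergence it is $o_P(a_n)$ in $L_2(I)$. All the claims then follow from
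Lemma \ref{l1} and Theorems \ref{t1} and \ref{t2}. Independence in the limit is
needed only when $0<c<\infty$. It holds in the Gaussian case because $Z_n$ will be
$\mathcal G$-measurable.

\stp{The Gaussian case.}
By the spectral condition we may write
$\xi_i=\alpha z_i+(1-\alpha^2)^{1/2}\varepsilon_i$ with $0<\alpha<1$. Here
$\{z_i\}$ is a stationary standard Gaussian sequence, and $\{\varepsilon_i\}$ is an
independent i.i.d.\ standard Gaussian sequence. Take $\zeta_i=(z_i,z_{i+1},\dots)$,
so that all the $z_i$ are $\mathcal G$-measurable.

Let $k(x,z)$ be the density of $(\xi_1,z_1)$ with respect to the product of its
marginals. By Mehler's formula its squared $L^2$ norm is $(1-\alpha^2)^{-1}$.
Assumption \ref{a1}(a) holds with
\[
p_t(z)=f(t)\,E\{k(\xi_1,z)\,|\,T_1=t\},
\]
where $z$ stands for the first coordinate of $\zeta_i$. By Jensen's inequality,
$\int\{Ep_t(z_1)^2\}^{1/2}dt\le(1-\alpha^2)^{-1/2}$.

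Let $\mathbf B$ consist of the square integrable functions of $z_1$ that are
orthogonal to $H_1,\dots,H_{r-1}$. Since $E\{H_j(z_1)|\xi_1\}=\alpha^jH_j(\xi_1)$,
\begin{equation}\label{eH}
E\{\pi_t(z_1)H_j(z_1)\}=\alpha^jE[H_j(\xi_1);T_1>t].
\end{equation}
So $p_t\in\mathbf B$ for almost every $t\le b$. The $z_i$ have correlation
$\alpha^{-2}j^{-d}l(j)$ at lag $j\ge1$. For $v\in\mathbf B$ the Hermite expansion
bounds the covariance at lag $j$ by $|\alpha^{-2}j^{-d}l(j)|^r\|v\|^2$, which proves
Assumption \ref{a1}(b).

By (\ref{eH}) and its derivative in $t$, the coefficient of $H_r$ in $v_t$ is
$\alpha^r\eta(t)$. The rest of $v_t$ has rank at least $r+1$, so its covariances are
$o(a_j^2)$. This gives the expansion in (\ref{ered}), with
$Z_n=\alpha^r(na_n)^{-1}\sum_iH_r(z_i)$. Given $\{z_i\}$, the variables
$H_r(\xi_i)-\alpha^rH_r(z_i)$ are independent and centred. Their average is
therefore $O_P(n^{-1/2})=o_P(a_n)$, and so $Z_n\law Z$.

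Under the conditions of (ii), let $x_1(t),\dots,x_k(t)$ be the branches of $g^{-1}$
on $U$, and let $\varphi$ be the $N(0,1-\alpha^2)$ density. Then
$p_t(z)=\sum_j\varphi(x_j(t)-\alpha z)|x_j'(t)|$, which gives Assumption \ref{a2}.

\stp{The linear case.}
Take $\zeta_i=\xi_i-\varepsilon_i$ and $x=g^{-1}$, so that
$p_t(z)=\varrho(x(t)-z)x'(t)$. Let $\mathbf B$ be the space of $C^1$ functions with
norm $\sup_z\{|v(z)|+|v'(z)|\}/(1+z^2)$. The map $t\mapsto p_t$ is continuously
differentiable into $\mathbf B$. Also $\|p_t\|\le Cx'(t)/\{1+x(t)^2\}$, which is
integrable.

We use martingale projections, as in \cite{HoH,WM}. Let
$\mathcal P=E(\cdot\,|\,\varepsilon_j,j\le0)-E(\cdot\,|\,\varepsilon_j,j<0)$, and
let $\varepsilon_0'$ be an independent copy of $\varepsilon_0$. For $k\ge1$,
\[
\mathcal Pv(\zeta_k)=c_kE\Big[(\varepsilon_0-\varepsilon_0')
\int_0^1v'\big(\zeta_k-uc_k(\varepsilon_0-\varepsilon_0')\big)\,du
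\,\Big|\,\varepsilon_j,j\le0\Big].
\]
By the moment condition its $L^2$ norm is at most $C|c_k|\,\|v\|$. Projections at
different times are orthogonal, so the covariance at lag $k$ is at most
$C\|v\|^2\sum_j|c_jc_{j+k}|\le Ca_k^2\|v\|^2$. Here we use that
$a_k^2$ is of exact order $k^{-D}l(k)^2$.

For $v=v_t$ the derivative $v'$ is bounded and uniformly continuous, and
$Ev'(\zeta_1)=\eta(t)$. As $k\to\infty$, the argument of $v'$ above differs by
$o_P(1)$ from $\sum_{j=1}^{k-1}c_j\varepsilon_{k-j}$. That sum is independent of
$\varepsilon_0'$ and of the conditioning variables. Thus
$\mathcal Pv_t(\zeta_k)=c_k\{\eta(t)\varepsilon_0+o(1)\}$ in $L^2$, and the sequence
$v_t(\zeta_i)-\eta(t)\xi_i$ has covariances $o(a_k^2)$. This gives (\ref{ered}) with
$Z_n=(na_n)^{-1}\sum_i\xi_i$, which is asymptotically standard normal by the central
limit theorem for linear processes \cite[Theorem 18.6.5]{IL}. \eop

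\prf{Proposition \ref{p1}}
Take $g_n=g(\cdot+\epsilon)$ with $\epsilon=c'n^{-d/2}$ and $c'>0$ small. Let $w$ be
the hazard of the standard normal law, and let $x=\Phi^{-1}\circ F$. Under $g_n$ the
hazard is $\lambda\,w(x-\epsilon)/w(x)$. The function $(\log w)'(x)=w(x)-x$ is the
normal mean residual life, which is positive and decreasing. So the new hazard is
nondecreasing, and at $t_0$ it differs from $\lambda(t_0)>0$ by at least a constant
times $\epsilon$.

Let $\Sigma$ be the covariance matrix of $(\xi_1,\dots,\xi_n)$. For
$a\in\mathbb R^n$, Parseval's identity and the Cauchy-Schwarz inequality give
\[
(a^\top\mathbf1)^2\le C\,a^\top\Sigma a
\int_{-\pi}^\pi\Big|\sum_{j=1}^ne^{iju}\Big|^2|u|^{1-d}\,du
\le Cn^d\,a^\top\Sigma a .
\]
Hence $\mathbf1^\top\Sigma^{-1}\mathbf1\le Cn^d$. The Kullback-Leibler divergence
between the two laws of the data is thus at most
$\epsilon^2\mathbf1^\top\Sigma^{-1}\mathbf1/2\le C(c')^2$. For small $c'$ their
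total variation distance is at most $1/2$, and Le Cam's two point argument
completes the proof. \eop

\end{document}
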